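# Sharp L² rates for the finite element approximation of mildly nonlinear elliptic equations: the order 4/3 for square integrable data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Dirichlet problem for $-\Delta u+\varphi(u)=f$ on a convex polygon or polyhedron, with $\varphi$ continuous and nondecreasing and $f\in L^2$. It is approximated by piecewise linear elements on quasi-uniform meshes. With exact integration the $L^2$ error is $o(h^{4/3})$, and no better bound holds for all such $\varphi$ and $f$. For $\varphi(t)=\operatorname{sgn}(t)|t|^\ell$, $0<\ell<1$, the worst error over the unit ball of $L^2$ is of exact order $h^{4/(3-\ell)}$. This exponent cannot be raised for generic $f$. Nor can the worst case be improved by any method which uses only the moments of $f$ against piecewise polynomials of a fixed degree on the mesh. Finally, in the plane, nodal integration of the nonlinear term lowers the optimal order to 1, even among Hölder continuous $\varphi$ of any exponent $\ell<1$.

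## 1. – INTRODUCTION

This paper is concerned with the accuracy of finite element approximations of

$$-\Delta u+\varphi(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where

- $\Omega$ is a bounded convex polygon or polyhedron in $\mathbb R^d$, $d=2$ or $3$,
- $\varphi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, with $\varphi(0)=0$,
- $f\in L^2(\Omega)$.

CHAN–GLOWINSKI [1] introduce two approximations of such problems, one with exact integration and one with nodal integration of the nonlinear term. Their Theorem 3.2 proves convergence of the second under this hypothesis on $\varphi$, without a rate. Their test nonlinearity is $\operatorname{sgn}(t)|t|^\ell$, with $\ell=0.1$ and $\ell=0.5$. For a linear equation with $f\in L^2$, the Aubin–Nitsche argument gives an $L^2$ error $O(h^2)$. We determine how much of this rate survives.

Section 2 fixes the notation. Section 3 bounds the error of the exactly integrated scheme in terms of the modulus of continuity of $\varphi$. Section 4 contains the main construction, which shows that this bound is attained for every non-Lipschitz concave modulus. It produces two right-hand sides which the mesh cannot distinguish, but whose solutions differ by much more than $h^2$. Section 5 treats nodal integration in the plane.

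Error estimates under stronger hypotheses on $\varphi$ go back to CIARLET–SCHULTZ–VARGA [1]. Non-Lipschitz nonlinearities are studied by NOCHETTO [1] and BARRETT–SHANAHAN [1]. The closest work is VEXLER [1], which treats the unregularized Galerkin method for continuous monotone nonlinearities. Maximum norm arguments give orders close to 2 when $u$ is smooth enough. For $f$ merely in $L^2$, the orders known to us are 1, from the energy estimate, and $1+\ell$ for $\ell$-Hölder $\varphi$, from a comparison with the Ritz projection. Our orders $4/3$ and $4/(3-\ell)$ are strictly larger than these, and they are optimal.

CHRISTOF–MEYER [1] showed by one-dimensional examples that the Aubin–Nitsche gain can fail for the obstacle problem. We know of no earlier result of this kind for (1.1) with a fixed continuous $\varphi$. For a positive duality result on a nonlinear discretization, see BARRENECHEA–CHAUMONT-FRELET [1].

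Three ideas are borrowed. Applying the continuous maximum principle after lifting the discrete residual comes from a posteriori analysis; see NOCHETTO–SCHMIDT–SIEBERT–VEESER [1]. Bounding an error from below by two indistinguishable data is the basic argument of TRAUB–WASILKOWSKI–WOŹNIAKOWSKI [1]. Lemma 4.1 is Frostman's classical potential estimate for a Cantor set.

## 2. – THE CONTINUOUS AND THE APPROXIMATE PROBLEMS

### 2.1. Formulation of the problems

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and set $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. By CHAN–GLOWINSKI [1, Theorems 2.1, 2.2], problem (1.1) has a unique solution $u=u(f)\in H^1_0(\Omega)$ with $\varphi(u)\in L^1\cap H^{-1}$.

Let $(\mathcal T_h)$ be a shape regular, quasi-uniform sequence of simplicial meshes of $\Omega$, with $h\to0$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $I_h$ denote nodal interpolation. The two approximate problems are to find $u_h^*,u_h\in V_h$ such that, for all $v_h\in V_h$,

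$$a(u_h^*,v_h)+\int_\Omega\varphi(u_h^*)v_h=\int_\Omega fv_h, \tag{$P_h^*$}$$

$$a(u_h,v_h)+\int_\Omega I_h\big(\varphi(u_h)v_h\big)=\int_\Omega fv_h. \tag{$P_h$}$$

Each has a unique solution. By monotonicity, $u$, $u_h^*$ and $u_h$ depend continuously on $f$, from $L^2$ to $H^1_0$.

### 2.2. The linear problem

Let $Sg\in H^1_0$ solve $-\Delta Sg=g$, and let $S_hg\in V_h$ be its Galerkin approximation. The following facts are standard (GRISVARD [1], CIARLET [1]). The operator $S$ preserves positivity and maps $L^2$ boundedly into $H^2\subset L^\infty$. Since it is symmetric,

$$\|Sg\|_\infty\le C\|g\|_2,\qquad \|Sg\|_2\le C\|g\|_1. \tag{2.1}$$

Moreover

$$\|(S-S_h)g\|_\infty\le Ch^{2-d/2}\|g\|_2, \tag{2.2}$$

and the following estimate holds for $p=2$:

$$\|(S-S_h)g\|_p\le Ch^2\|g\|_p. \tag{$H_p$}$$

If $\Omega$ is a rectangle, $(H_p)$ holds for all $2\le p<\infty$. This follows from $W^{2,p}$ regularity and RANNACHER–SCOTT [1].

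**Lemma 2.1:** *Let $\theta\in H^1_0$ with $\Delta\theta\in L^2$, let $k\ge0$, and let $0\le G\in L^2$. Suppose that $-\Delta\theta\le G$ a.e. on $\{\theta>k\}$ and $-\Delta\theta\ge -G$ a.e. on $\{\theta<-k\}$. Then $|\theta|\le k+SG$.*

**Proof:** The function $v=(\theta-k-SG)_+$ belongs to $H_0^1$ and vanishes outside $\{\theta>k\}$. Hence $a(v,v)=\int(-\Delta\theta-G)v\le0$, and $v=0$. The same argument applies to $-\theta$. ∎

### 2.3. The rate associated with a modulus

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(t)/t$ is nonincreasing. For $2\le p<\infty$ we define $\delta_p(h)$ as the unique positive root of

$$\delta^{p+1}=\omega(\delta)\,h^{2p}. \tag{2.3}$$

For $\delta\le1$ we have $\omega(1)\delta\le\omega(\delta)\le\omega(1)$. Hence, for small $h$,

$$c\,h^2\le\delta_p(h)\le C\,h^{2p/(p+1)}. \tag{2.4}$$

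**Example 2.1:** If $\omega(t)=t^\ell$, then $\delta_p(h)=h^{2p/(p+1-\ell)}$. In particular $\delta_2(h)=h^{4/(3-\ell)}$.

## 3. – ERROR ESTIMATES FOR $(P_h^*)$

**Theorem 3.1:** *Suppose that $|\varphi(s)-\varphi(t)|\le K\omega(|s-t|)$ for all $s,t$, where $\omega$ is a modulus. Let $2\le p<\infty$ be such that $(H_p)$ holds. If $\|f\|_p\le B$, then for small $h$*

$$\|u-u_h^*\|_2\le C\,\delta_p(h),$$

*where $C$ depends on $f$ only through $B$.*

**Proof:** **(i) Splitting of the error.** Set $g=f-\varphi(u_h^*)$, so that $u_h^*=S_hg$. Then

$$u-u_h^*=\theta+\eta,\qquad \theta=u-Sg,\quad \eta=(S-S_h)g.$$

Taking $v_h=u_h^*$ in $(P_h^*)$ bounds $u_h^*$ in $H_0^1$. Since $\varphi$ grows at most linearly, $g$ is bounded in $L^2$. By (2.1) and (2.2), $u_h^*$ is bounded in $L^\infty$, so $g$ is bounded in $L^p$. Therefore

$$\|\eta\|_p\le Ch^2. \tag{3.1}$$

**(ii) A pointwise bound for $\theta$.** We have $-\Delta\theta=\varphi(u_h^*)-\varphi(u)$. Let $k>0$. On $\{\theta>k\}$ we have $u_h^*-u<|\eta|-k$. So on this set $-\Delta\theta\le0$ if $|\eta|\le k$, and $-\Delta\theta\le K\omega(|\eta|)$ otherwise. The set $\{\theta<-k\}$ is treated symmetrically. Lemma 2.1 gives

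$$|\theta|\le k+SG,\qquad G=K\omega(|\eta|)\,\mathbf 1_{\{|\eta|>k\}}. \tag{3.2}$$

**(iii) Choice of $k$.** Since $\omega(t)/t^p$ is decreasing, $G\le K\omega(k)k^{-p}|\eta|^p$. From (2.1), (3.1) and (3.2) we obtain

$$\|u-u_h^*\|_2\le C\big(h^2+k+\omega(k)k^{-p}h^{2p}\big).$$

Take $k=\delta_p(h)$ and use (2.3) and (2.4). ∎

**Corollary 3.1:** *For every continuous nondecreasing $\varphi$ with $\varphi(0)=0$ and every $f\in L^2$, we have $u\in H^2$ and*

$$\|u-u_h^*\|_2=o(h^{4/3}).$$

**Proof:** Let $M=\|S|f|\|_\infty+1$. Let $\varphi_M$ agree with $\varphi$ on $[-M,M]$ and be constant on each of the two remaining half-lines. By Lemma 2.1 with $k=0$, the solution of (1.1) for $\varphi_M$ is bounded in absolute value by $S|f|\le M-1$. Hence it equals $u$, and $u\in H^2$.

The function $\varphi_M$ is bounded and uniformly continuous, so it satisfies the hypothesis of Theorem 3.1 for some modulus $\omega$. Apply the preceding proof to $\varphi_M$. Taking $k\downarrow\|\eta\|_\infty$ in (3.2) and using (2.2), we see that the discrete solution for $\varphi_M$ converges uniformly to $u$. For small $h$ it is thus bounded by $M$, and so it equals $u_h^*$. Finally, $\delta_2(h)=\omega(\delta_2(h))^{1/3}h^{4/3}=o(h^{4/3})$. ∎

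## 4. – LOWER BOUNDS

### 4.1. Orientation

Throughout this section $\omega$ is a modulus with $\omega(t)/t\to\infty$ as $t\to0$, and

$$\varphi(t)=\operatorname{sgn}(t)\,\omega(|t|)\qquad\text{or}\qquad\varphi(t)=\omega(t_+). \tag{4.1}$$

In both cases $|\varphi(s)-\varphi(t)|\le2\omega(|s-t|)$. Let $\Pi_h^m$ be the $L^2$ projection onto the possibly discontinuous piecewise polynomials of degree at most $m$ on $\mathcal T_h$. The solutions $u_h^*$ and $u_h$ depend on $f$ only through $\Pi_h^1f$.

The idea of the construction is as follows. We take a solution which equals $\delta$ on a set of measure about $\delta/\omega(\delta)$, and add a bump of height about $\delta$ inside each element of that set. The Laplacian of the bumps is invisible to the mesh, and (2.3) says that it is bounded in $L^p$. The nonlinearity turns the bumps into a source of total mass about $\delta$.

Two conditions on the set compete. It must be large enough in capacity for this source to act at a distance. It must also be thin enough that the large slope of $\varphi$ around it does not absorb the source. A neighbourhood of a Cantor set of codimension slightly less than 2 satisfies both.

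### 4.2. A family of Cantor sets

Fix $2\le p<\infty$, and choose $\beta$ and $\gamma$ with

$$\frac{2p}{p+1}<\beta<2,\qquad 2-\frac\beta p<\gamma<\beta. \tag{4.2}$$

The first condition makes the second possible. Put $\lambda=2^{-d/(d-\beta)}$, so that $\lambda<1/2$ and $(2\lambda)^d=\lambda^\beta$.

Let $E_0\subset\Omega$ be a closed cube. To pass from $E_j$ to $E_{j+1}$, divide each cube of $E_j$ into $2^d$ equal cubes. In each of these keep the concentric closed cube whose side is $\lambda$ times that of the parent cube. Then $E_{j+1}$ lies in the interior of $E_j$, and

$$|E_j|=\lambda^{\beta j}|E_0|.$$

Choose a smooth $\chi_0$ with $0\le\chi_0\le1$, supported in the interior of $E_0$ and equal to 1 on $E_1$. Let $\chi_j$ be the sum of its rescaled copies on the cubes of $E_j$. Then $\chi_j=1$ on $E_{j+1}$ and $|\Delta\chi_j|\le C\lambda^{-2j}\mathbf 1_{E_j}$. Define

$$U_n=\sum_{j=0}^{n-1}\lambda^{\gamma j}(\chi_j-\chi_{j+1}).$$

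**Lemma 4.1:** *With constants independent of $n$, we have*

$$0\le U_n\le1,\qquad U_n=0\ \text{ on }E_{n+1},\qquad U_n\ge\lambda^{\gamma j}\ \text{ on }E_j\setminus E_{j+1}\quad(1\le j<n), \tag{4.3}$$

$$\|\Delta U_n\|_p\le C, \tag{4.4}$$

$$\|S\mathbf 1_{E_n}\|_\infty\le C|E_n|. \tag{4.5}$$

**Proof:** The first two assertions of (4.3) follow from $\chi_j\ge\chi_{j+1}$ and from $\chi_j=1$ on $E_{j+1}$. On $E_j\setminus E_{j+1}$ we have $U_n=\lambda^{\gamma(j-1)}(1-\chi_j)+\lambda^{\gamma j}\chi_j$, which gives the third.

Next, $\|\Delta U_n\|_p\le C\sum_j\lambda^{(\gamma-2+\beta/p)j}$, and this series converges by (4.2).

To prove (4.5), we first show that

$$|E_n\cap B(x,t)|\le Ct^{d-\beta}|E_n|\qquad\text{for all }x\text{ and all }t>0. \tag{4.6}$$

Suppose $\lambda^{j+1}<t\le\lambda^j$ with $0\le j<n$. The ball meets a bounded number of cubes of $E_j$, and each of them contains the fraction $2^{-dj}=\lambda^{(d-\beta)j}$ of $E_n$. This gives (4.6) in that range. If $t\le\lambda^n$, use $t^d\le t^{d-\beta}\lambda^{\beta n}$. The case $t>1$ is trivial.

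Now fix $\tau$ with $d-2<\tau<d-\beta$. The Green function of $\Omega$ is at most $C|x-y|^{-\tau}$. By (4.6),

$$\int_{E_n}|x-y|^{-\tau}dy=\tau\int_0^\infty t^{-\tau-1}|E_n\cap B(x,t)|\,dt\le C|E_n|.\qquad∎$$

### 4.3. Two data which the mesh cannot distinguish

**Theorem 4.1:** *Let $\varphi$ be as in (4.1), and let $2\le p<\infty$. Suppose either that $m=1$, or that $m\ge2$ and $\omega(t)=t^\ell$ with $0<\ell<1$. Let $f_*\in L^p$ be such that $u(f_*)$ vanishes on some ball in $\Omega$, and let $r>0$. Then there is $c>0$ such that, for every small enough $h$, there are $f_0,f_1$ with*

$$\|f_i-f_*\|_p\le r,\qquad \Pi^m_hf_0=\Pi^m_hf_1,\qquad \|u(f_1)-u(f_0)\|_1\ge c\,\delta_p(h).$$

**Proof:** **(i) The reference bump.** Let $\hat T$ be the reference simplex. We claim that there are $c_0,\kappa_0>0$ and a smooth $\hat w$, compactly supported inside $\hat T$, with $|\hat w|\le2$, such that

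$$\frac1{|\hat T|}\int_{\hat T}\varphi\big(t(1+\kappa_0+\hat w)\big)\le(1-c_0)\,\omega(t)\qquad\text{for all }t>0. \tag{4.7}$$

When $m\ge2$ we also require $\hat w$ to be orthogonal to the polynomials of degree at most $m-2$.

If $m=1$, take $-2\le\hat w\le0$ with $\hat w=-2$ on at least half of $\hat T$, and take $\kappa_0=1/2$. The left side of (4.7) is then at most $\frac12\omega(3t/2)\le\frac34\omega(t)$.

If $m\ge2$, take any nonzero $\hat w$ with the required orthogonality and with $|\hat w|\le1/2$. Its mean is zero, so by strict concavity the mean of $(1+\hat w)^\ell$ is less than 1. Hence (4.7) holds for small $\kappa_0$ and $c_0$.

**(ii) Definition of the data.** Take $E_0$ inside the ball where $u(f_*)=0$. Parameters $\alpha,\kappa\in(0,1)$ will be fixed below, independently of $h$. The constants $C$, $C_1$, $c_1$ do not depend on $\alpha$, $\kappa$ or $h$.

Write $\delta=\delta_p(h)$. Let $n$ be the least integer with $|E_n|\le\kappa\delta/\omega(\delta)$. Since $\delta/\omega(\delta)\to0$, we have $n\ge2$ for small $h$. Setting $F=\omega(\delta)|E_n|$, we then have

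$$\lambda^\beta\kappa\,\delta<F\le\kappa\,\delta. \tag{4.8}$$

By (2.3) and (2.4), $\delta/\omega(\delta)=(h^2/\delta)^p$ is at least a constant times $h^{2p/(p+1)}$. The side of the cubes of $E_{n+1}$ is proportional to $|E_n|^{1/\beta}$. Since $\beta>2p/(p+1)$, the ratio of this side to $h$ tends to infinity. Let $W$ be the union of the elements contained in $E_{n+1}$. For small $h$ it follows that

$$|W|\ge\tfrac12|E_{n+1}|=\tfrac12\lambda^\beta|E_n|. \tag{4.9}$$

On each element of $W$, let $w$ be $\delta$ times an affine copy of $\hat w$. Let $w=0$ elsewhere. Define

$$u_0=u(f_*)+\alpha U_n+\delta\chi_0,\qquad f_0=-\Delta u_0+\varphi(u_0),\qquad f_1=f_0-\Delta w.$$

Then $u(f_0)=u_0$. On $E_1$ we have $u_0=\alpha U_n+\delta\in[\delta,2]$, and on $W$ we have $u_0=\delta$.

For an element $T$ and a polynomial $q$ of degree at most $m$, we have $\int_Tq\,\Delta w=\int_Tw\,\Delta q=0$. Hence $\Pi_h^mf_0=\Pi_h^mf_1$.

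By (4.3) and (4.4),

$$\|f_0-f_*\|_p\le C\big(\alpha+\delta+\omega(\alpha+\delta)\big).$$

By quasi-uniformity and (2.3),

$$\|\Delta w\|_p^p\le C\delta^ph^{-2p}|E_n|\le C\kappa.$$

We fix $\alpha$ so that the first bound is at most $r/2$ for small $h$. We require $\kappa$ to be so small that $\|\Delta w\|_p\le r/2$.

**(iii) A uniform bound for the response.** Write $u(f_1)=u_0+w+\theta$. Then $\theta\in H_0^1$ and

$$-\Delta\theta=\varphi(u_0)-\varphi(u_0+w+\theta). \tag{4.10}$$

Since $\varphi$ is nondecreasing, Lemma 2.1 applies with $k=0$ and

$$G=|\varphi(u_0+w)-\varphi(u_0)|\le4\omega(\delta)\mathbf 1_{E_n}.$$

By (4.5) and (4.8),

$$\|\theta\|_\infty\le C_1F\le C_1\kappa\,\delta. \tag{4.11}$$

Put $c_1=c_0\lambda^\beta/2$. We now fix $\kappa$, requiring in addition that $C_1\kappa\le\min(\kappa_0,c_1/4)$.

**(iv) A lower bound for the response.** We multiply (4.10) by $\chi_1$, which is supported in $E_1$ and equals 1 on $W$, and integrate.

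On $W$ we have $u_0=\delta$ and $\theta\le\kappa_0\delta$. By (4.7) and (4.9), the integral of the right side of (4.10) over $W$ is at least $c_0\omega(\delta)|W|\ge c_1F$.

On $E_1\setminus W$ we have $w=0$ and $u_0>0$. There monotonicity and concavity give

$$\varphi(u_0)-\varphi(u_0+\theta)\ge-|\theta|\,\omega(u_0)/u_0.$$

Consequently

$$C\|\theta\|_1\ \ge\ -\int_\Omega\theta\,\Delta\chi_1\ \ge\ c_1F-\int_{E_1}|\theta|\,\frac{\omega(u_0)}{u_0}. \tag{4.12}$$

We split the last integral into two parts. On $E_n$ we use $u_0\ge\delta$, together with (4.11) and (4.8):

$$\int_{E_n}|\theta|\frac{\omega(u_0)}{u_0}\le C_1F\,\frac{\omega(\delta)|E_n|}{\delta}\le C_1\kappa F\le\frac{c_1}4F.$$

On $E_j\setminus E_{j+1}$, with $1\le j<n$, we use $\alpha\lambda^{\gamma j}\le u_0\le2$. For any integer $J\ge1$ this gives

$$\int_{E_1\setminus E_n}|\theta|\frac{\omega(u_0)}{u_0}\le\frac{\omega(2)}\alpha\Big(\lambda^{-\gamma J}\|\theta\|_1+C_1F\,|E_0|\sum_{j>J}\lambda^{(\beta-\gamma)j}\Big).$$

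Since $\gamma<\beta$, we can fix $J$, independently of $h$, so that the second term contributes at most $c_1F/4$. Then (4.12) becomes

$$\Big(C+\frac{\omega(2)}{\alpha}\lambda^{-\gamma J}\Big)\|\theta\|_1\ge\frac{c_1}2F.$$

By (4.8), $\|\theta\|_1\ge2c\,\delta$ for some $c>0$ independent of $h$. On the other hand $\|w\|_1\le2\delta|E_n|=o(\delta)$. Hence $\|u(f_1)-u_0\|_1\ge c\,\delta$ for small $h$. ∎

### 4.4. Optimality of the estimates of Section 3

**Corollary 4.1:** *Let $\varphi$, $p$ and $m$ be as in Theorem 4.1. There is $c>0$ such that, for small $h$, every map $\mathcal M_h$ with values in $L^1(\Omega)$ satisfies*

$$\sup_{\|f\|_p\le1}\|u(f)-\mathcal M_h(\Pi_h^mf)\|_1\ge c\,\delta_p(h).$$

*If $(H_p)$ holds, as it does for $p=2$, then for small $h$*

$$c\,\delta_p(h)\le\sup_{\|f\|_p\le1}\|u(f)-u_h^*(f)\|_2\le C\,\delta_p(h).$$

**Proof:** Apply Theorem 4.1 with $f_*=0$ and $r=1$. The map $\mathcal M_h$ returns the same function for $f_0$ and $f_1$, so one of the two errors is at least half of $\|u(f_1)-u(f_0)\|_1$. The upper bound is Theorem 3.1. ∎

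The data in Corollary 4.1 depend on $h$. We now show that the exponent is also optimal for most fixed data.

**Theorem 4.2:** *Let $\varphi$ be as in (4.1), and let $0<\varepsilon(h)\to0$. For all $f$ in a dense $G_\delta$ subset of $L^2(\Omega)$,*

$$\limsup_{h\to0}\frac{\|u-u_h^*\|_1}{\varepsilon(h)\,\delta_2(h)}=+\infty.$$

*The same holds with $u_h$ in place of $u_h^*$.*

**Proof:** **(i) The data whose solution vanishes on a ball are dense.** Let $f\in L^2$, so that $u=u(f)\in H^2\cap H_0^1$. Place the origin at a vertex of $\Omega$. For small $\rho$, the sets $\Omega_\rho=\Omega\cap B(0,2\rho)$ are dilates of one truncated convex cone. No nonzero affine function vanishes on all the faces through the vertex. The usual compactness argument and scaling therefore give

$$\rho^{-2}\|u\|_{L^2(\Omega_\rho)}+\rho^{-1}\|\nabla u\|_{L^2(\Omega_\rho)}\le C\|D^2u\|_{L^2(\Omega_\rho)}.$$

The right side tends to 0 with $\rho$.

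Let $\xi$ be smooth, with $0\le\xi\le1$, $\xi=0$ for $|x|\le1$ and $\xi=1$ for $|x|\ge2$. Put $u_\rho=\xi(x/\rho)u$. The estimate above shows that $u_\rho\to u$ in $H^2$. By dominated convergence, $\varphi(u_\rho)\to\varphi(u)$ in $L^2$. Thus $-\Delta u_\rho+\varphi(u_\rho)\to f$ in $L^2$, and $u_\rho$ vanishes on a ball in $\Omega$.

**(ii) Category argument.** For each integer $N$, let $X_N$ be the set of $f\in L^2$ such that $\|u-u_h^*\|_1\le N\varepsilon(h)\delta_2(h)$ for every $h$ of the sequence. This set is closed.

Suppose that $X_N$ has an interior point. By (i), it then contains a closed ball whose centre $f_*$ satisfies the hypothesis of Theorem 4.1. The data $f_0,f_1$ of that theorem, with $p=2$ and $m=1$, belong to $X_N$ and have the same discrete solution. Hence $c\le2N\varepsilon(h)$ for all small $h$, which is impossible.

Baire's theorem now gives the result. The proof for $u_h$ is identical. ∎

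**Corollary 4.2:** *Corollary 3.1 is optimal. Given $0<\varepsilon(h)\to0$, there are a continuous nondecreasing $\varphi$ with $\varphi(0)=0$ and an $f\in L^2$ for which $\|u-u_h^*\|_2$ is not $O(\varepsilon(h)h^{4/3})$.*

**Proof:** Pass to a subsequence of meshes such that $\sum_h\varepsilon(h)^{3/2}<\infty$, and set

$$\omega(t)=\sqrt t+\sum_h\varepsilon(h)^{3/2}\min(1,t/h^3).$$

This is a modulus, and $\omega(t)/t\to\infty$ as $t\to0$. By (2.4), $\delta_2(h)\ge h^3$ for small $h$. Hence

$$\delta_2(h)=\omega(\delta_2(h))^{1/3}h^{4/3}\ge\varepsilon(h)^{1/2}h^{4/3}.$$

Apply Theorem 4.2 with $\varepsilon^{1/2}$ in place of $\varepsilon$. ∎

**Remark 4.1:** For the test exponents $\ell=0.1$ and $\ell=0.5$, the optimal orders for $L^2$ data are $40/29$ and $8/5$. By Corollary 4.1 they cannot be raised by elements of higher degree on the same meshes, or by postprocessing the discrete solution. These statements concern rough data. On a rectangle with $f\in L^\infty$, Theorem 3.1 applies for every finite $p$ and gives every order below 2.

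## 5. – THE EFFECT OF NODAL INTEGRATION

In this section $d=2$, so that $(P_h)$ is the scheme of CHAN–GLOWINSKI [1, Theorem 3.2].

### 5.1. A first order estimate

The following estimate uses a standard convexity argument. We include the proof because the lower bound depends on it.

**Proposition 5.1:** *For every continuous nondecreasing $\varphi$ with $\varphi(0)=0$ and every $f\in L^2$, we have $\|\nabla(u-u_h)\|_2\le Ch$.*

**Proof:** Let $\Phi(t)=\int_0^t\varphi$. The solution $u$ minimizes

$$\mathcal J(v)=\tfrac12a(v,v)+\int\Phi(v)-\int fv.$$

The solution $u_h$ minimizes over $V_h$ the functional $\mathcal J_h$ obtained by replacing $\Phi(v)$ with $I_h\Phi(v)$. Since $\Phi$ is convex, $\mathcal J\le\mathcal J_h$ on $V_h$. Therefore

$$\begin{aligned}\tfrac12\|\nabla(u-u_h)\|_2^2&\le\mathcal J(u_h)-\mathcal J(u)\le\mathcal J_h(I_hu)-\mathcal J(u)\\&=\tfrac12\|\nabla(I_hu-u)\|_2^2-\int\varphi(u)(I_hu-u)+\int\big(I_h\Phi(u)-\Phi(u)\big).\end{aligned}$$

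The first two terms are $O(h^2)$, because $u\in H^2$.

For the third, approximate $\varphi$ uniformly on the range of $u$ by smooth nondecreasing functions $\varphi_\nu$ vanishing at 0. Let $\Phi_\nu$ be their primitives. The integrals

$$\int\varphi_\nu'(u)|\nabla u|^2=-\int\varphi_\nu(u)\Delta u$$

are bounded in $\nu$. Hence $D^2\Phi_\nu(u)=\varphi_\nu'(u)\nabla u\otimes\nabla u+\varphi_\nu(u)D^2u$ is bounded in $L^1$. In two dimensions $W^{2,1}\subset C^0$, and so $\|I_hv-v\|_1\le Ch^2\|D^2v\|_1$. Apply this to $v=\Phi_\nu(u)$ and pass to the limit in $\nu$. ∎

### 5.2. An example with no gain in L²

**Theorem 5.1:** *Let $\Omega=(0,1)^2$, and let $\mathcal T_h$ consist of the squares of side $h$ cut along parallel diagonals. For every $\ell<1$ there are an integer $b$, a bounded nondecreasing $\ell$-Hölder function $\varphi$ with $\varphi(0)=0$, and a continuous $f$, such that $u\in C^2(\overline\Omega)$ and*

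$$\|u-u_h\|_2\ge c\,h\qquad\text{for }h=b^{-n},\ n\text{ large},$$

*with $c>0$ independent of $n$.*

**Proof:** **(i) The data.** Choose a multiple $b\ge8$ of 4 such that $\ell_b=1-\log4/\log b\ge\ell$. Let $\mu$ be the law of $\sum_{k\ge1}d_kb^{-k}$, where the digits $d_k$ are independent and uniform in $\{1,\dots,b/4\}$. Put $\psi(s)=\mu((-\infty,s])$.

Each $b$-adic interval of length $b^{-k}$ has mass at most $b^{-k\ell_b}$, so $\psi$ is $\ell_b$-Hölder. For $t\in\operatorname{supp}\mu$ and $h=b^{-n}$, $n\ge0$, the fractional part of $t/h$ satisfies

$$1/b\le\{t/h\}\le1/3. \tag{5.1}$$

Let $Y''=\psi$, with $Y(0)=0$ and $Y'(0)=1$. Then $Y'\ge1$, so $Y^{-1}$ is 1-Lipschitz. We take $\varphi=\psi\circ Y^{-1}$.

Let $Q=(\frac1{2b},1-\frac1{2b})^2$, and let $\chi\in C_c^\infty(\Omega)$ equal 1 on $Q$. Set $u=\chi(x)Y(x_1)$ and $f=-\Delta u+\varphi(u)$. On $Q$ we have $\varphi(u)=\psi(x_1)$.

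Choose $0\le\zeta\in C_c^\infty(Q)$ such that $Z(t)=\int\zeta(t,x_2)\,dx_2$ is positive on $[1/b,1/3]$. Write $x_{ij}=(ih,jh)$ and $\zeta_h=I_h\zeta$. The weight of an interior node in $(P_h)$ is $h^2$. Testing (1.1) and $(P_h)$ with $\zeta_h$ gives

$$D_h=-a(u-u_h,\zeta_h)+R_h, \tag{5.2}$$

where

$$D_h=\int\varphi(u)\zeta_h-h^2\sum_{i,j}\varphi(u(x_{ij}))\zeta(x_{ij}),$$

$$R_h=h^2\sum_{i,j}\big[\varphi(u_h(x_{ij}))-\varphi(u(x_{ij}))\big]\zeta(x_{ij}).$$

**(ii) The quadrature error is of order $h$.** Since $\zeta$ is smooth and $\psi$ is bounded,

$$D_h=\int\Big(\int_t^\infty Z-h\sum_{ih\ge t}Z(ih)\Big)d\mu(t)+O(h^2).$$

Write $t=(k+\sigma)h$ with $k$ an integer and $\sigma=\{t/h\}$. By the midpoint rule,

$$h\sum_{ih\ge t}Z(ih)=\int_{(k+1/2)h}^\infty Z+O(h^2).$$

The integrand in the formula for $D_h$ is therefore $(\frac12-\sigma)hZ(t)+O(h^2)$, uniformly in $t$. By (5.1), $D_h\ge c_2h$ for small $h$, with $c_2>0$.

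**(iii) The right side of (5.2).** By Proposition 5.1,

$$|a(u-u_h,\zeta_h)|\le\Big|\int(u-u_h)\Delta\zeta\Big|+|a(u-u_h,\zeta_h-\zeta)|\le C\big(\|u-u_h\|_2+h^2\big).$$

Let $e_h=I_hu-u_h$ and $\Theta_j=\max_i|e_h(x_{ij})|$. Since $Y^{-1}$ is 1-Lipschitz, at every node of $Q$ we have

$$|\varphi(u_h(x_{ij}))-\varphi(u(x_{ij}))|\le\mu\big([ih-\Theta_j,\,ih+\Theta_j]\big).$$

By (5.1), the right side vanishes if $\Theta_j<h/b$. If $\Theta_j\ge h/b$, then

$$h\sum_i\mu\big([ih-\Theta_j,ih+\Theta_j]\big)\le2\Theta_j+h\le b(b+2)\,\Theta_j^2/h.$$

Hence $|R_h|\le C\sum_j\Theta_j^2$.

Along each horizontal mesh line, $\Theta_j^2\le2\int_0^1|e_h\,\partial_1e_h|(x_1,jh)\,dx_1$. We sum over $j$ and use the equivalence of norms on each triangle:

$$\sum_j\Theta_j^2\le Ch^{-1}\|e_h\|_2\|\nabla e_h\|_2\le C\big(\|u-u_h\|_2+h^2\big).$$

The last step uses Proposition 5.1 again. Thus (5.2) yields $c_2h\le C(\|u-u_h\|_2+h^2)$, which proves the theorem. ∎

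**Remark 5.1:** In this example $f$ is bounded. By Remark 4.1, the exactly integrated scheme converges on the same problem and the same meshes with every order below 2. Moreover $f=0$ on $Q$, so the defect $D_h$ does not come from integrating $f$ and $\varphi(u)$ by different rules.

## 6. – CONCLUSION

For problem (1.1) on a convex polygon or polyhedron, with $f\in L^2$ and quasi-uniform meshes, we have established the following.

(i) With exact integration, the $L^2$ error is $o(h^{4/3})$ for every continuous nondecreasing $\varphi$, and this bound is optimal.

(ii) For $\varphi(t)=\operatorname{sgn}(t)|t|^\ell$ with $0<\ell<1$, the optimal order is $4/(3-\ell)$, both in the worst case and for generic data. Among the methods that use only piecewise polynomial moments of $f$ of a fixed degree, linear elements already attain the best worst-case order.

(iii) With nodal integration in the plane, the optimal order is 1, even within the class of $\ell$-Hölder nonlinearities. For the particular function $\operatorname{sgn}(t)|t|^\ell$, our results only place the order of that scheme between 1 and $4/(3-\ell)$.
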